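# A Short Proof of the Success Probability Bound for Graph-Signal-to-Graph Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Scaglione, and Peisert bounded the probability that spectral matching re-identifies every asymmetric node of a hidden graph from real-valued graph signals and an isomorphic reference graph. Their theorem assumes a known order of the filter responses, distinct leading responses, and a positive matching margin. We give a short, self-contained proof of this theorem, with the same constants, for both known and unknown excitations. The matching rule selects the row permutation of the reference embedding that is nearest to the estimated embedding, so the Cauchy–Schwarz and triangle inequalities suffice. The argument holds for each realization of the signals and needs no conditioning. When the leading responses are simple eigenvalues of the filter, it also removes all the eigenvalue factors from the bound.**

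***Index terms*—** Graph matching, network de-anonymization, graph signal processing, linear assignment, spectral embedding.

## I. Introduction

Measurements taken at the nodes of a network can reveal who the nodes are, even if the edges are never published. When the measurements are outputs of a graph filter, an attacker can use them to estimate Laplacian eigenvectors and compare the estimates with the eigenvectors of a labeled reference graph. Liu, Scaglione, and Peisert [1] call this task graph-signal-to-graph matching (GS2GM). Their main result, [1, Theorem 1], converts the accuracy of the spectral estimates into a probability of recovering all asymmetric nodes. This paper gives a simpler proof of that result.

### A. Related Work

Matching by linear assignment on the absolute values of eigenvectors is due to Umeyama [2]. Liu, Scaglione, and Wai [3] applied it to eigenvectors estimated from signals and analyzed it for asymmetric graphs. GS2GM, which allows symmetric nodes, was introduced in [4] and developed in [1]. The same rule has been studied for shuffled regression under different assumptions [5].

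The only proof of [1, Theorem 1] that we know is the one in [1, Appendix A]. It conditions on the accuracy of the estimated eigenvalues and factors the probability of that event. It then imports from [3] a reduction of matching failure to a large entrywise perturbation of the score matrix. Finally, it bounds this perturbation by the eigenvector error. Entrywise comparison of scores is also the basis of the diagonal dominance analysis in [6].

The ingredients of our proof are familiar from other settings. Collier and Dalalyan [7] study least-squares matching of separated feature vectors and solve it as a linear assignment problem. Combining least-squares optimality with the triangle inequality is a standard way to count errors in spectral clustering; see Rohe, Chatterjee, and Yu [8], Jin [9], and Lei and Rinaldo [10, Lemma 5.3]. We also keep one elementary calculation from [1, Eq. (36)], which is reproved as (10) below. Our contribution is to show that these ingredients give the entire GS2GM theorem.

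### B. Our Contributions

We work in the real-valued model of [1], with isomorphic graphs and a known order of the filter responses. Let $\rho>0$ be the matching margin and $\varepsilon$ the eigenvector error, both defined in Section III.

- We prove [1, Theorem 1] in full. When the leading responses are simple eigenvalues, the proof compares two distances. Mismatching an asymmetric node moves the reference embedding by at least $\rho$, while an optimal assignment moves it by at most $2\varepsilon$. In the remaining case, the claimed lower bound is zero.
- For simple leading eigenvalues, the same comparison removes the eigenvalue factors and bounds the number of mismatched asymmetric nodes. If, in addition, every node is asymmetric, it relaxes the sufficient condition $\varepsilon<\rho/2$ to $\varepsilon<\sqrt{\rho}$.

### C. Organization and Notations

Sections II and III describe the model and the matching problem. Section IV states the results, and Section V concludes. Appendix A contains the whole proof of the main theorem. The other appendices treat consequences and variants.

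Vectors and matrices are set in bold, and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The set of $N\times N$ permutation matrices is $\mathcal P_N$. A permutation $\sigma$ corresponds to the matrix $\mathbf P$ with $p_{n\ell}=1$ exactly when $\sigma(n)=\ell$.

## II. System Model

Let $\mathcal G_1$ and $\mathcal G_2$ be isomorphic undirected graphs on $N\ge2$ nodes, possibly weighted, with Laplacians $\mathbf L^{(1)}$ and $\mathbf L^{(2)}$. The attacker knows $\mathcal G_2$ and seeks the true correspondence $\sigma^\star$ from its nodes to those of $\mathcal G_1$.

### A. Graph Signals and Frequency Responses

The observations are

$$\mathbf z_m=\mathbf H\mathbf x_m+\mathbf w_m,\qquad m\in[M], \tag{1}$$

where $\mathbf H=\mathcal H(\mathbf L^{(1)})$ for an unknown real polynomial $\mathcal H$, $\mathbf x_m$ is an excitation, and $\mathbf w_m$ is noise. The distributions of $\mathbf x_m$ and $\mathbf w_m$ play no role below.

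List the eigenvalues $\lambda_1,\dots,\lambda_N$ of $\mathbf H$, called the frequency responses, by decreasing magnitude, with copies of a repeated eigenvalue next to each other. For $i=1,2$, let $\mathbf v_1^{(i)},\dots,\mathbf v_N^{(i)}$ be orthonormal eigenvectors of $\mathbf L^{(i)}$ in the corresponding order, so that

$$\mathcal H(\mathbf L^{(i)})\,\mathbf v_k^{(i)}=\lambda_k\mathbf v_k^{(i)}. \tag{2}$$

These vectors are written $\widetilde{\mathbf v}_k^{(i)}$ in [1]. As in that paper, the attacker knows the order of the responses and can therefore arrange the reference eigenvectors in this way.

### B. Graph Symmetry

A node is *symmetric* if some automorphism moves it. We write $\mathcal{AS}$ for the set of the remaining, *asymmetric*, nodes of $\mathcal G_2$. We assume it is nonempty, since otherwise there is nothing to recover. Definition 1 of [1] considers only automorphisms that exchange two nodes. All our statements and proofs hold under either definition.

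## III. Problem Statement

### A. Matching Rule

Fix $K\in[N]$. For each $k\in[K]$, the attacker computes a unit vector $\mathbf u_k$ that estimates $\mathbf v_k^{(1)}$, together with an eigenvalue estimate $\hat\mu_k$. There are two settings in [1].

**Problem 1 (unknown excitations).** The estimates come from an estimate of $\mathbf H^2$. Here $\mu_k=\lambda_k^2$ and $\hat\mu_k=\hat\lambda_k^2$.

**Problem 2 (known excitations).** The estimates come from an estimate of $\mathbf H$. Here $\mu_k=\lambda_k$ and $\hat\mu_k=\hat\lambda_k$.

With $\mu_0=+\infty$ and $\mu_{N+1}=-\infty$, the spectral gaps are

$$\delta_k=\min\{\mu_{k-1}-\mu_k,\ \mu_k-\mu_{k+1}\}. \tag{3}$$

Define the reference, true, and estimated embeddings $\mathbf R,\mathbf S,\widehat{\mathbf S}\in\mathbb R^{N\times K}$ by letting their $k$-th columns be the entrywise absolute values of $\mathbf v_k^{(2)}$, $\mathbf v_k^{(1)}$, and $\mathbf u_k$, respectively. The output $\widehat\sigma$ corresponds to any maximizer

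$$\widehat{\mathbf P}\in\underset{\mathbf P\in\mathcal P_N}{\arg\max}\ \operatorname{tr}\big(\widehat{\mathbf S}\mathbf R^T\mathbf P\big). \tag{4}$$

### B. Matching Accuracy Measurement

We say that the matching is a *success* if $\widehat\sigma(n)=\sigma^\star(n)$ for all $n\in\mathcal{AS}$. Renumbering $\mathcal G_1$ permutes the rows of $\mathbf S$ and $\widehat{\mathbf S}$ and relabels the maximizers of (4) accordingly. For the analysis, we therefore number $\mathcal G_1$ so that $\sigma^\star$ is the identity.

The margin of the noiseless score matrix $\mathbf X=\mathbf S\mathbf R^T$ is

$$\rho=\min_{n\in\mathcal{AS}}\Big(X_{n,n}-\max_{\ell\ne n}X_{n,\ell}\Big), \tag{5}$$

and the eigenvector error is

$$\varepsilon=\sqrt{2\sum_{k=1}^K\Big(1-\big(\mathbf u_k^T\mathbf v_k^{(1)}\big)^2\Big)}. \tag{6}$$

## IV. Success Probability Analysis

### A. Main Result

The following is Theorem 1 of [1].

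**Theorem 1.** Let $\rho>0$, and let $\lambda_1,\dots,\lambda_K$ be distinct. In both Problem 1 and Problem 2,

$$\Pr(\text{success})\ \ge\ \prod_{k=1}^K\left(1-\Pr\Big(|\hat\mu_k-\mu_k|\ge\frac{\delta_k}{2}\Big)\right)\cdot\Big(1-\Pr(\rho\le2\varepsilon)\Big). \tag{7}$$

We obtain it from a deterministic statement.

**Proposition 1.** Let $\lambda_1,\dots,\lambda_K$ be simple eigenvalues of $\mathbf H$. For any unit vectors $\mathbf u_1,\dots,\mathbf u_K$ with $2\varepsilon<\rho$, every maximizer in (4) is a success.

*Proof of Proposition 1 and Theorem 1.* See Appendix A. □

Thus, for simple eigenvalues, (7) remains true with the product over $k$ deleted. Eigenvectors estimated in the wrong order already make $\varepsilon$ large, so their order needs no separate control.

*Remark 1.* The argument in [1] writes the probability that all $K$ eigenvalue estimates are accurate as a product. It also bounds a conditional failure probability by an unconditional tail probability. Both steps would need further justification, because all the estimates come from the same samples. Neither step occurs here.

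Symmetric nodes give another reason to compare distances. Their rows of $\mathbf X$ have no positive margin, so an entrywise bound on the scores does not by itself control the optimal assignment.

**Example 1.** Take the three-node path with center $1$, and let $\mathbf H=\mathbf L^{(1)}$ and $K=1$. Then

$$\mathbf R=\mathbf S=\frac1{\sqrt6}\begin{pmatrix}2\\1\\1\end{pmatrix},\qquad \mathbf X=\frac16\begin{pmatrix}4&2&2\\2&1&1\\2&1&1\end{pmatrix},\qquad \mathcal{AS}=\{1\},\qquad\rho=\frac13 .$$

Add $1/8<\rho/2$ to both $X_{1,2}$ and $X_{2,1}$. Each permutation fixing node $1$ still scores $1$, but exchanging nodes $1$ and $2$ now scores $13/12$. The perturbed matrix is not of the form $\widehat{\mathbf S}\mathbf R^T$, so it does not contradict Theorem 1. Our proof uses this factored form directly and needs no separate treatment of symmetric nodes.

### B. Consequences

The same proof also counts errors.

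**Corollary 1.** Let $\rho>0$, and let $\lambda_1,\dots,\lambda_K$ be simple eigenvalues of $\mathbf H$. Let $q$ be the number of asymmetric nodes mismatched by a maximizer in (4).

i. We have $q\le4\varepsilon^2/\rho^2$.

ii. If every node is asymmetric, then $q\le2\varepsilon^2/\rho$, and $q=0$ whenever $\varepsilon<\sqrt\rho$.

*Proof.* See Appendix B. □

The entries of $\mathbf X$ lie in $[0,1]$, so $\rho\le1$. The condition in part ii is therefore weaker than $\varepsilon<\rho/2$.

**Corollary 2.** In Problem 1, let $\rho>0$ and $\delta=\min_{k\in[K]}\delta_k>0$. Let $\widehat{\mathbf C}$ be a real symmetric estimate of $\mathbf H^2$, and let $\mathbf u_1,\dots,\mathbf u_K$ be orthonormal eigenvectors for its $K$ largest eigenvalues, in decreasing order. Then

$$1-\Pr(\text{success})\le\Pr\left(\|\widehat{\mathbf C}-\mathbf H^2\|_2\ge\frac{\rho\,\delta}{4\sqrt{2K}}\right). \tag{8}$$

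*Proof.* See Appendix B. □

The covariance analysis in [1, Appendix B] estimates this tail probability and adds a term of order $1/M$ for the eigenvalue factors. Corollary 2 shows that the added term is unnecessary.

*Remark 2.* Appendix C checks that Proposition 1 and Theorem 1 also hold in two variants. One evaluates the margin formula [1, Eq. (16)] literally under an arbitrary node numbering. The other replaces exact maximization in (4) by the greedy solver mentioned in [1].

## V. Conclusions

The GS2GM theorem of [1] follows from viewing linear assignment as a nearest-point problem. For isomorphic graphs and simple leading filter eigenvalues in a known order, a mismatch at an asymmetric node forces $\rho\le2\varepsilon$. This implication gives the success bound for both known and unknown excitations, without any analysis of the estimated eigenvalues.

## Appendix A: Proof of Proposition 1 and Theorem 1

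*Proof of Proposition 1.* Since $\sigma^\star$ is the identity, $\mathbf L^{(1)}=\mathbf L^{(2)}$. By (2) and simplicity, $\mathbf v_k^{(1)}=\pm\mathbf v_k^{(2)}$ for $k\in[K]$. Hence $\mathbf S=\mathbf R$.

Let $\mathbf r_n^T$ be row $n$ of $\mathbf R$. Up to signs, it is part of a row of an orthogonal matrix, so $\|\mathbf r_n\|_2\le1$. By (5) and the Cauchy–Schwarz inequality,

$$\rho\le\mathbf r_n^T(\mathbf r_n-\mathbf r_\ell)\le\|\mathbf r_n-\mathbf r_\ell\|_2\qquad(n\in\mathcal{AS},\ \ell\ne n). \tag{9}$$

The $k$-th columns of $\widehat{\mathbf S}$ and $\mathbf R$ are unit vectors whose inner product $c_k$ satisfies $c_k\ge|\mathbf u_k^T\mathbf v_k^{(1)}|\ge(\mathbf u_k^T\mathbf v_k^{(1)})^2$. Therefore

$$\|\widehat{\mathbf S}-\mathbf R\|_F^2=\sum_{k=1}^K(2-2c_k)\le\varepsilon^2. \tag{10}$$

Because $\|\widehat{\mathbf S}-\mathbf P^T\mathbf R\|_F^2=2K-2\operatorname{tr}(\widehat{\mathbf S}\mathbf R^T\mathbf P)$ for every $\mathbf P\in\mathcal P_N$, the matrix $\widehat{\mathbf P}^T\mathbf R$ is at least as close to $\widehat{\mathbf S}$ as $\mathbf R$ is. The triangle inequality and (10) give

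$$\|\widehat{\mathbf P}^T\mathbf R-\mathbf R\|_F\le2\varepsilon. \tag{11}$$

If $\widehat\sigma(n)=\ell\ne n$ for some $n\in\mathcal{AS}$, then row $\ell$ of $\widehat{\mathbf P}^T\mathbf R-\mathbf R$ is $(\mathbf r_n-\mathbf r_\ell)^T$. So (9) and (11) give $\rho\le2\varepsilon$, a contradiction. □

*Proof of Theorem 1.* If some $\lambda_k$ with $k\in[K]$ is not simple, then $\delta_k\le0$ and the right side of (7) is zero. Otherwise, Proposition 1 gives $\Pr(\text{success})\ge1-\Pr(\rho\le2\varepsilon)$, and the product over $k$ in (7) is at most one. □

## Appendix B: Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Inequalities (9)–(11) did not use the hypothesis $2\varepsilon<\rho$. Written row by row, (11) says that

$$D:=\sum_{n=1}^N\|\mathbf r_n-\mathbf r_{\widehat\sigma(n)}\|_2^2\le4\varepsilon^2.$$

By (9), each mismatched asymmetric node contributes at least $\rho^2$ to $D$. This proves part i.

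For part ii, expand the squares. Since $\widehat\sigma$ is a permutation and every node is asymmetric,

$$D=2\sum_{n=1}^N\big(X_{n,n}-X_{n,\widehat\sigma(n)}\big)\ge2q\rho .$$

Hence $q\le2\varepsilon^2/\rho$. If $\varepsilon^2<\rho$, then $q<2$. A permutation cannot move exactly one point, so $q=0$. □

*Proof of Corollary 2.* We use the following form of the Davis–Kahan theorem [11, Corollary 1]. Let $\mathbf v$ and $\mathbf u$ be unit eigenvectors for the $k$-th largest eigenvalues of real symmetric matrices $\mathbf C$ and $\widehat{\mathbf C}$, respectively. If that eigenvalue of $\mathbf C$ is at distance at least $\delta>0$ from its neighbors in the ordered spectrum, then

$$\sqrt{1-(\mathbf u^T\mathbf v)^2}\le\frac{2\|\widehat{\mathbf C}-\mathbf C\|_2}{\delta}.$$

Taking $\mathbf C=\mathbf H^2$ and substituting into (6) gives $2\varepsilon\le4\sqrt{2K}\,\|\widehat{\mathbf C}-\mathbf H^2\|_2/\delta$. Since $\delta>0$, the eigenvalues $\lambda_1,\dots,\lambda_K$ are simple. By Proposition 1, failure implies $\rho\le2\varepsilon$, and (8) follows. □

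## Appendix C: Proof of the Claims in Remark 2

It suffices to prove Proposition 1 in each variant, since the deduction of Theorem 1 is unchanged. Assume that $\lambda_1,\dots,\lambda_K$ are simple.

*Arbitrary numbering.* The expression printed in [1, Eq. (16)] is

$$\rho'=\min_{n\in\mathcal{AS}}\Big(X_{n,\sigma^\star(n)}-\max_{\ell\ne\sigma^\star(n)}X_{n,\ell}\Big).$$

It equals (5) when $\sigma^\star$ is the identity. In other numberings it can differ, because $n$ ranges over nodes of $\mathcal G_2$ while the rows of $\mathbf X$ are indexed by $\mathcal G_1$.

Suppose $\rho'>0$ in some numbering. The rows of $\mathbf S$ have norm at most one, so Cauchy–Schwarz gives

$$\|\mathbf r_j-\mathbf r_\ell\|_2\ge\rho'\qquad(j\in\sigma^\star(\mathcal{AS}),\ \ell\ne j). \tag{12}$$

The permutation matrix of an automorphism $\tau$ of $\mathcal G_2$ commutes with $\mathcal H(\mathbf L^{(2)})$. It therefore preserves each $\mathbf v_k^{(2)}$, $k\in[K]$, up to sign, which gives $\mathbf r_{\tau(j)}=\mathbf r_j$. By (12), every $j\in\sigma^\star(\mathcal{AS})$ is then fixed by all automorphisms. Thus $\sigma^\star(\mathcal{AS})\subseteq\mathcal{AS}$, and the two sets are equal because they have the same size.

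So (12) is the separation bound (9) with $\rho'$ in place of $\rho$. It involves only $\mathbf R$ and is unaffected by renumbering $\mathcal G_1$. The rest of Appendix A applies unchanged.

*Greedy solver.* This solver [3, Algorithm 2] repeatedly selects a largest remaining entry of $\widehat{\mathbf X}=\widehat{\mathbf S}\mathbf R^T$ and deletes its row and column. Here the usual entrywise comparison suffices. Let $\sigma^\star$ be the identity and $2\varepsilon<\rho$.

By (10) and $\|\mathbf r_\ell\|_2\le1$, each entry of $\widehat{\mathbf X}$ is within $\varepsilon$ of the corresponding entry of the symmetric matrix $\mathbf X=\mathbf R\mathbf R^T$. Hence, for $n\in\mathcal{AS}$, the entry $\widehat X_{n,n}$ is strictly the largest in both its row and its column. When the solver first selects an entry from that row or column, $(n,n)$ is still available, so it selects $(n,n)$. □

## References

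[1] H. Liu, A. Scaglione, and S. Peisert, "Graph-signal-to-graph matching for network de-anonymization attacks," *IEEE Trans. Inf. Forensics Security*, 2024, doi: 10.1109/TIFS.2024.3483669.

[2] S. Umeyama, "An eigendecomposition approach to weighted graph matching problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 10, no. 5, pp. 695–703, 1988.

[3] H. Liu, A. Scaglione, and H.-T. Wai, "Blind graph matching using graph signals," *IEEE Trans. Signal Process.*, vol. 72, pp. 1766–1781, 2024.

[4] H. Liu, A. Scaglione, and S. Peisert, "Privacy leakage in graph signal to graph matching problems," in *Proc. IEEE ICASSP*, 2024, pp. 9371–9375.

[5] H. Liu and A. Scaglione, "Shuffled linear regression via spectral matching," arXiv:2410.00078, 2024.

[6] Z. Fan, C. Mao, Y. Wu, and J. Xu, "Spectral graph matching and regularized quadratic relaxations I: The Gaussian model," arXiv:1907.08880, 2019.

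[7] O. Collier and A. S. Dalalyan, "Minimax rates in permutation estimation for feature matching," *J. Mach. Learn. Res.*, vol. 17, 2016, arXiv:1310.4661.

[8] K. Rohe, S. Chatterjee, and B. Yu, "Spectral clustering and the high-dimensional stochastic blockmodel," *Ann. Statist.*, vol. 39, no. 4, pp. 1878–1915, 2011.

[9] J. Jin, "Fast community detection by SCORE," *Ann. Statist.*, vol. 43, no. 1, pp. 57–89, 2015.

[10] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, no. 1, pp. 215–237, 2015.

[11] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, no. 2, pp. 315–323, 2015.
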